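# Courtship with Money: Exact Equilibria of Substitutable Trading Networks from Polynomially Many Quotes

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Consider a market with $d$ indivisible bilateral trades whose prices range over bounded intervals. Utilities are continuous and strictly monotone in prices, but need not be quasilinear. Assume full substitutability, the laws of aggregate demand and supply, and the absence of isolated bundles. We show that a deterministic ascending process finds the lowest equilibrium prices exactly. It asks the agents for $O(d^{15}\log d)$ exact indifference prices, and it does nothing with them but compare. The bound does not depend on the utilities or on the price range. If the aggregate laws are dropped, no bound in terms of $d$ holds for any deterministic algorithm.

## 1. INTRODUCTION

The courtship algorithm of Gale and Shapley [14] uses nothing but comparisons, and it never retracts a step. Abeledo and Rothblum [1] identified it with a run of the dual simplex method in which each variable changes status at most once. Its length is therefore bounded by the number of possible proposals.

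This bound is lost when partners also negotiate a price, because there is then a continuum of proposals. If utility is transferable, there is a total surplus to maximize, and combinatorial optimization supplies exact and efficient algorithms [18]. Taxes, commissions and income effects remove that objective function. We ask whether courtship can still reach an exact equilibrium in a number of steps that depends only on the size of the market.

Crawford and Knoer [8] and Kelso and Crawford [16] extended courtship to salaries by restricting them to a grid. The length of their processes grows with the size of the grid. For the one-to-one markets of Demange and Gale [9], Alkan [3] gave a finite algorithm for piecewise linear utilities, and Arunachaleswaran, Barman and Rathi [4] gave an approximation scheme. Balkanski, En and Faenza [5] combined piecewise linear frictions with gross substitutes valuations in two-sided markets.

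General continuous utilities are harder. Alaei, Jain and Malekian [2] exhibited a market with four buyers and three goods in which the ascending auction passes through infinitely many changes of demand. They also gave an exact recursion for one-to-one markets, without a polynomial bound. Recent algorithms for $\ell_1$-nonexpansive maps [6, 10] are relevant as well, since price adjustment under substitutability is of that type. They return approximate fixed points, at a cost that grows with the number of digits required.

We work with the trading networks of Hatfield, Kominers, Nichifor, Ostrovsky and Westkamp [15], in the form with frictions studied by Fleiner, Jagadeesan, Jankó and Teytelboym [11] and by Schlegel [20]. An agent may have many partners and may both buy and sell, and the network may contain cycles. We know of no published method that finds an exact equilibrium in this generality, in any finite number of steps.

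Our algorithm has a social interpretation. Many copies of the market stand in a row. In each round, the two parties to a trade look at prices posted in nearby copies and quote the prices at which they would be indifferent about the trade. Each copy then posts one of the quotes it has received. Copies at the bottom of the row select low quotes, and copies at the top select high ones. Prices only rise. The top copies may overshoot, and the bottom copies may never get far.

Our main result is that, under the hypotheses stated in the abstract, a specified copy just below the middle posts exactly the lowest equilibrium prices after $O(d^5\log d)$ rounds. For substitutes valuations with rational piecewise linear frictions, this gives a strongly polynomial algorithm.

Several ingredients have precedents. The existence and lattice structure of equilibria are known under closely related hypotheses [11, 20]; Section 2 derives the particular forms we need. The connection between order preservation, invariance under shifts and nonexpansiveness is due to Crandall and Tartar [7]. Updating by order statistics recalls median schemes for level sets [19]. A row of linked copies driven from its ends recalls spatial coupling in coding theory [17].

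## 2. THE MODEL AND ITS LOWEST EQUILIBRIUM

Let $\Omega=\{1,\dots,d\}$ be a set of *trades*. Each trade $i$ has a *buyer*, a different agent as its *seller*, and a price interval $[\ell_i,u_i]$. Every agent is party to some trade. Put $P=\prod_i[\ell_i,u_i]$. For a vector $x$ and a set $S$ of indices, write $x(S)=\sum_{i\in S}x_i$, and let $\mathbf 1_S$ be the incidence vector of $S$.

A *bundle* of agent $a$ is a vector $x\in\mathbb Z^d$. The *permitted values* of $x_i$ are $0$ and $1$ if $a$ is the buyer of $i$, they are $-1$ and $0$ if $a$ is the seller, and only $0$ is permitted otherwise. Agent $a$ has a set of feasible bundles, which contains $0$.

Each feasible bundle has a utility $U_a(x,p)$ that is continuous in $p\in\mathbb R^d$. It is strictly decreasing in $p_i$ if $x_i=1$, strictly increasing in $p_i$ if $x_i=-1$, and independent of $p_i$ if $x_i=0$. The *demand* $D_a(p)$ is the set of feasible bundles of greatest utility. We call $p$ *regular* for $a$ if $D_a(p)$ is a singleton.

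By continuity, $D_a(p')\subseteq D_a(p)$ for all $p'$ near $p$. If $x_i>x'_i$, then $U_a(x,p)-U_a(x',p)$ is strictly decreasing in $p_i$. Hence the regular prices form an open dense set. Further, if $p'$ arises from $p$ by strictly lowering $p_i$ alone, then

$$x_i\le x'_i\qquad\text{for all }x\in D_a(p),\ x'\in D_a(p'). \tag{1}$$

Except in Proposition 13, we assume that every agent satisfies the following conditions. In the first two, $p\le p'$ are regular prices with demands $x$ and $x'$.

- **(C1) Full substitutability.** If $p_i=p'_i$, then $x_i\le x'_i$.
- **(C2) Laws of aggregate demand and supply.** $x(\Omega)\ge x'(\Omega)$.
- **(C3) No isolated bundles.** A bundle demanded at any price vector is also demanded at regular prices arbitrarily close to it.

Standard examples are given before Corollary 12.

The *excess demand* is the Minkowski sum $Z(p)=\sum_aD_a(p)\subseteq\{-1,0,1\}^d$. Its convex hull is denoted by $\overline Z(p)$. An *equilibrium* consists of $p\in P$ and bundles $x^a\in D_a(p)$ whose sum $z$ satisfies

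$$z_i\le0\ \text{ if }p_i<u_i,\qquad z_i\ge0\ \text{ if }p_i>\ell_i. \tag{2}$$

Thus each trade clears unless a price bound prevents it. If buyers refuse the ceiling prices and sellers refuse the floor prices, then (2) says that $z=0$, which is the usual competitive equilibrium.

The first lemma is the property of demand on which the analysis rests.

**LEMMA 1.** *Let $p,p'\in\mathbb R^d$ and $S=\{i:p_i>p'_i\}$. Then $x(S)\le x'(S)$ for all $x\in D_a(p)$ and $x'\in D_a(p')$. Consequently,*

$$z(S)\le z'(S)\qquad\text{for all }z\in\overline Z(p),\ z'\in\overline Z(p'). \tag{3}$$

*Proof.* First suppose that $p$ and $p'$ are regular and differ in every coordinate. After a small perturbation that changes neither $S$ nor the two demands, their coordinatewise minimum is also regular. Let $w$ be the demand there. Comparing with $p$, we get $w_i\le x_i$ for $i\notin S$ by (C1), and $w(\Omega)\ge x(\Omega)$ by (C2). So $w(S)\ge x(S)$. Comparing with $p'$, we get $w(S)\le x'(S)$ by (C1).

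In general, let $I$ be the set of $i\in S$ for which $x_i$ has its largest permitted value. Choose $\delta>0$ with $\delta<p_i-p'_i$ for all $i\in S$, and put $p^J=p-\delta\mathbf 1_J$ for $J\subseteq I$.

We claim that $x\in D_a(p^J)$. By (C3) and density, there are regular prices $\pi$ arbitrarily close to $p$, with demand $x$, such that $\pi-\delta\mathbf 1_J$ is also regular. Let $w$ be the demand at the latter prices. Then $w_i\le x_i$ outside $J$ by (C1), and on $J$ by the definition of $I$. Now (C2) forces $w=x$, and the claim follows by letting $\pi\to p$.

Apply (1) to $p^{I\setminus\{i\}}$ and $p^I$. It shows that every $w\in D_a(p^I)$ has $w_i\ge x_i$ for $i\in I$. The same holds for $i\in S\setminus I$, where $x_i$ has its smallest permitted value. Hence $w(S)\ge x(S)$ for every bundle $w$ demanded near $p^I$.

Choose a regular $\pi$ slightly below $p^I$ in every coordinate. Then choose a regular $\pi'$ with demand $x'$ so close to $p'$ that $\pi_i>\pi'_i$ on $S$ and $\pi_i<\pi'_i$ elsewhere. If $w$ is the demand at $\pi$, the first paragraph gives $x(S)\le w(S)\le x'(S)$. Summing over agents and taking convex combinations yields (3). ∎

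We use the following standard lemma twice.

**LEMMA 2.** *Let $Y$ be a compact box. Let $G$ be a bounded correspondence on $Y$ with closed graph and nonempty convex values. Then there are $y\in Y$ and $g\in G(y)$ such that $g_i\le0$ whenever $y_i$ is below its upper bound, and $g_i\ge0$ whenever $y_i$ is above its lower bound.*

*Proof.* Apply Kakutani's theorem to $(y,g)\mapsto(\arg\max_{y'\in Y}g\cdot y')\times G(y)$, with $g$ ranging over a box that contains all values of $G$. ∎

Put $c=1/(2d)$, and apply Lemma 2 to $\overline Z(p)-c\mathbf 1_\Omega$ on $P$. We obtain $p^*\in P$ and $z^*\in\overline Z(p^*)$ with

$$z^*_i\le c\ \text{ if }p^*_i<u_i,\qquad z^*_i\ge c\ \text{ if }p^*_i>\ell_i. \tag{4}$$

We fix $p^*$ and $z^*$ from now on.

**LEMMA 3.** *Let $p\in P$ and $z\in\overline Z(p)$.*

(a) *If $S=\{i:p_i<p^*_i\}$ is nonempty, then $z(S)\ge1$.*

(b) *If $S=\{i:p_i>p_i^*\}$, then $z(S)\le0$.*

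*Proof.* It suffices to consider $z\in Z(p)$, for which $z(S)$ is an integer. By (3) and (4), we have $z(S)\ge z^*(S)\ge c|S|>0$ in case (a), and $z(S)\le z^*(S)\le cd<1$ in case (b). ∎

To pass from $z^*$ to integral bundles, we use the following facts [12, 18].

- An integral *generalized polymatroid* is obtained from the base polytope of an integral submodular function by deleting one coordinate. The vertices of a base polytope are its greedy vectors.
- Integral generalized polymatroids are closed under direct products. They include the nonempty polytopes defined by integer bounds on the coordinates and on their sum.
- The intersection of two of them is an integral polytope.
- Suppose that two of them lie in an integer translate of the unit cube, and that each is given by one integer point and a membership test for integer points. Then matroid intersection finds a common integer point, if there is one, in polynomial time.

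**LEMMA 4.** *The convex hull of $D_a(p)$ is an integral generalized polymatroid, and its integer points are the members of $D_a(p)$.*

*Proof.* Append to each bundle the coordinate $x_0=-x(\Omega)$. For $S\subseteq\Omega\cup\{0\}$ put $\rho(S)=\max\{x(S):x\in D_a(p)\}$.

Take any ordering $i_1,\dots,i_r,0,j_q,\dots,j_1$ of $\Omega\cup\{0\}$. Starting from $p$, lower the prices of $i_1,\dots,i_r$ in turn, and then raise those of $j_1,\dots,j_q$ in turn. Make each change so small that no bundle joins the demand set. A bundle $x$ demanded at the end is then demanded at every stage.

Apply Lemma 1 to $p$ and the prices at each stage. It shows that, within $D_a(p)$, the bundle $x$ maximizes every sum $x(\{i_1,\dots,i_t\})$ and minimizes every sum $x(\{j_1,\dots,j_t\})$. Since the coordinates add up to zero, $x$ attains $\rho$ on every initial segment of the ordering.

An ordering in which $S\cap S'$ and $S\cup S'$ are initial segments gives

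$$\rho(S\cap S')+\rho(S\cup S')=x(S)+x(S')\le\rho(S)+\rho(S').$$

So $\rho$ is submodular. The set $D_a(p)$ lies in its base polytope and contains all its greedy vectors, which proves the first assertion. The second holds because the bundles are vertices of a translate of the unit cube. ∎

A *demand query* asks an agent to name a bundle demanded at given prices, or to say whether a given bundle is demanded.

**THEOREM 5.** *The vector $p^*$ is an equilibrium price vector, and $p^*\le p$ for every equilibrium price vector $p$. Given $p^*$, equilibrium bundles can be found with a number of demand queries and operations polynomial in $d$.*

*Proof.* Let $p$ and $z$ satisfy (2), with $z\in Z(p)$, and let $S=\{i:p_i<p^*_i\}$. Then $z(S)\le0$, so $S$ is empty by Lemma 3(a).

Regard a choice of bundles as a vector with two coordinates for each trade, one for its buyer and one for its seller. Their sum is $z_i$. By Lemma 4, $\prod_a\operatorname{conv}D_a(p^*)$ is an integral generalized polymatroid. So is the polytope defined by the permitted ranges of the coordinates and by $\lfloor z_i^*\rfloor\le z_i\le\lceil z_i^*\rceil$ for all $i$.

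The intersection of these two polytopes contains a point with $z=z^*$. Write that point as the expectation of a random integer point of the intersection. If $p^*_i>\ell_i$, then $z_i\ge0$ always, by (4). If $p^*_i<u_i$, then $z_i>0$ with probability at most $c$. Since $cd<1$, some integer point satisfies (2).

Finally, (2) and the permitted ranges also define an integral generalized polymatroid. Matroid intersection therefore finds such a point. ∎

## 3. THE METHOD OF LINKED COPIES

In this section we state the algorithm and show that it quickly comes close to every stationary state. Closeness is measured along the row of copies, so no distance between prices is involved.

Fix $p\in P$ and a trade $i$, and let the price of $i$ vary over $[\ell_i,u_i]$ with the other prices held fixed.

- The *bid* $\operatorname{bid}_i(p)$ is the supremum of the prices at which some demanded bundle of the buyer includes $i$. It is $\ell_i$ if there is no such price.
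- The *ask* $\operatorname{ask}_i(p)$ is the infimum of the prices at which some demanded bundle of the seller includes $i$. It is $u_i$ if there is no such price.

These are the two *quotes* for $i$ at $p$. They are the parties' indifference prices, truncated to $[\ell_i,u_i]$, and they do not depend on $p_i$.

**LEMMA 6.** (a) *Both quotes are nondecreasing functions of $p$.*

(b) *Let $\nu^{\le}$ and $\nu^{<}$ be the numbers of quotes for $i$ at $p$ that are at most $p_i$ and less than $p_i$, respectively. Then $1-\nu^{\le}\le z_i\le1-\nu^{<}$ for all $z\in\overline Z(p)$.*

*Proof.* By (1), a party's demanded bundles all have the larger permitted value of $x_i$ when $p_i$ is below that party's quote. They all have the smaller value when $p_i$ is above it. This proves (b).

For (a), suppose that $p\le p'$ and that a quote is larger at $p$ than at $p'$. Reset the $i$th coordinates so that $p_i>p'_i$ and both lie strictly between the two values of the quote. The party's demands then satisfy $x_i>x'_i$. This contradicts Lemma 1 with $S=\{i\}$. ∎

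We use the parameters

$$R=32d,\qquad n=dR^2,\qquad m=4dR,\qquad W=2d^2R,\qquad h=8d^3,$$

$$B=mh,\qquad N=nh,\qquad K=2N,\qquad T=\lceil(B+1)\ln K\rceil.$$

They satisfy

$$N=8dB,\qquad B=16d^2W. \tag{5}$$

The copies are linked by a family $\Xi$ of $n$ *offset vectors*. It has one member $\xi\in\mathbb Z^d$ for each pair of integers $0\le\alpha<dR$ and $0\le\beta<R$, namely

$$\xi_j=2j\alpha-j^2\beta,\qquad j\in\Omega. \tag{6}$$

Note that $|\xi_j|\le W$.

A *profile* is a nondecreasing sequence $y=(y(k))_{k\in\mathbb Z}$ of points of $P$, with $y(k)=\ell$ for $k\le0$ and $y(k)=u$ for $k>K$. We think of $y(k)$ as the prices posted in copy $k$.

Given a profile $y$, a trade $i$ and an integer $k$, collect the two quotes for $i$ at each of the $n$ price vectors

$$\bigl(y_j(k+\xi_j-\xi_i)\bigr)_{j\in\Omega},\qquad\xi\in\Xi. \tag{7}$$

Let $q_i(y,k,r)$ be the $r$th smallest of these $2n$ quotes, counted with multiplicity. Set it equal to $\ell_i$ for $r\le0$ and to $u_i$ for $r>2n$. Define

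$$F(y)_i(k)=q_i\bigl(y,k,\lceil k/h\rceil\bigr). \tag{8}$$

**ALGORITHM LC**

*Initialization*

0. Let $y^0$ be the profile with $y^0(k)=\ell$ for $1\le k\le K$. Set $\tau=0$.

*Main iteration*

1. If $\tau=T$, stop with output $y^T(N-2B)$.
2. For each trade $i$ and each $1\le k\le K$, collect the quotes for $i$ at the price vectors (7) formed from $y^\tau$.
3. Put $y^{\tau+1}=F(y^\tau)$, increase $\tau$ by one, and go to 1.

Part (b) of the next lemma is the reason for the choice (6). It says that moving up by one copy has no more effect than moving up by $m$ ranks.

**LEMMA 7.** *Let $y$ and $y'$ be profiles, and let $\sigma$ be an integer.*

(a) *If $y(k)\le y'(k+\sigma)$ for all $k$, then $q_i(y,k,r)\le q_i(y',k+\sigma,r)$ for all $i,k,r$.*

(b) *$q_i(y,k+1,r)\le q_i(y,k,r+m)$ for all $i,k,r$.*

*Proof.* Part (a) follows from Lemma 6(a).

For (b), pair the offset $\xi$ indexed by $(\alpha,\beta)$ with the offset $\xi'$ indexed by $(\alpha+i,\beta+1)$, whenever the latter index is in range. At most $iR+dR\le m/2$ offsets $\xi$ are left without a partner. For $j\ne i$,

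$$(\xi'_j-\xi'_i)-(\xi_j-\xi_i)=2ij-j^2-i^2=-(i-j)^2\le-1.$$

Since $y$ is nondecreasing, it follows that

$$y_j(k+1+\xi'_j-\xi'_i)\le y_j(k+\xi_j-\xi_i)\qquad(j\ne i).$$

Thus all but at most $m$ of the quotes in copy $k$ are mapped injectively to quotes in copy $k+1$ that are no larger. Among the $r+m$ smallest quotes in copy $k$, at least $r$ have such an image. This proves (b) when $r\ge1$ and $r+m\le2n$. The remaining cases follow from the conventions for $q_i$. ∎

By part (a), $F$ maps profiles to profiles and preserves their order. Since $y^0$ is the least profile, we have $y^0\le y^1\le\cdots$. So no posted price is ever lowered.

**THEOREM 8.** *If $\tilde y$ is a profile with $F(\tilde y)=\tilde y$, then*

$$\tilde y(k-B)\le y^T(k)\le\tilde y(k)\qquad\text{for all }k.$$

*Proof.* The upper bound follows by induction from $y^0\le\tilde y$.

Say that a profile $y$ has *lag at most* $\sigma$ if $\tilde y(k)\le y(k+\sigma)$ for all $k$. The profile $y^0$ has lag at most $K$. Suppose that $y$ has lag at most $\sigma\ge0$, and put $j=\lfloor\sigma/(B+1)\rfloor$. Using Lemma 7(a) once and Lemma 7(b) $j$ times, we obtain

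$$
\begin{aligned}
\tilde y_i(k)&=q_i\bigl(\tilde y,k,\lceil k/h\rceil\bigr)\\
&\le q_i\bigl(y,k+\sigma,\lceil k/h\rceil\bigr)\\
&\le q_i\bigl(y,k+\sigma-j,\lceil k/h\rceil+jm\bigr)\\
&\le F(y)_i(k+\sigma-j).
\end{aligned}
$$

The last step holds because $\sigma-j\ge jB=jmh$. Thus $F(y)$ has lag at most $\sigma'=\sigma-j$.

Since $j\ge(\sigma-B)/(B+1)$,

$$\sigma'-B\le\Bigl(1-\frac1{B+1}\Bigr)(\sigma-B).$$

After $T$ iterations, our integer bound on the lag exceeds $B$ by less than $Ke^{-T/(B+1)}\le1$. So the lag is at most $B$. ∎

## 4. THE MAIN RESULT

By Theorem 8, it is enough to construct a stationary profile that equals $p^*$ on the copies $N-3B,\dots,N-2B$. We obtain it by treating the whole row as a single market, in which copy $k$ is required to have excess demand

$$e(k)=1-\frac{k-\frac12}{N}$$

for every trade. This construction is used only in the analysis.

Let $y$ be a sequence in $P$, not necessarily monotone, with $y(k)=\ell$ for $k\le0$ and $y(k)=u$ for $k>K$. A *session* is a pair $(t,\xi)\in\mathbb Z\times\Xi$, and its price vector is given by

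$$p^{t,\xi}_j=y_j(t+\xi_j).$$

The price $y_i(k)$ is used in the $n$ sessions $(k-\xi_i,\xi)$, whose price vectors are exactly those in (7). Given a selection $z^{t,\xi}\in\overline Z(p^{t,\xi})$ for every session, put

$$\bar z_i(k)=\frac1n\sum_{\xi\in\Xi}z_i^{k-\xi_i,\,\xi}. \tag{9}$$

**LEMMA 9.** *There are a profile $\tilde y$ with $F(\tilde y)=\tilde y$ and a selection for its sessions such that, for $1\le k\le K$,*

$$\bar z_i(k)\le e(k)\ \text{ if }\tilde y_i(k)<u_i,\qquad \bar z_i(k)\ge e(k)\ \text{ if }\tilde y_i(k)>\ell_i. \tag{10}$$

*Proof.* To each $(y(1),\dots,y(K))\in P^K$ assign the set of all vectors $(\bar z_i(k)-e(k))_{i\in\Omega,\,1\le k\le K}$ that arise from selections. Only finitely many sessions are involved, so this correspondence satisfies the hypotheses of Lemma 2. We obtain a sequence $\tilde y$ and a selection that satisfy (10).

We next show that $\tilde y$ is nondecreasing. Let

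$$A=\{(i,k):\tilde y_i(k)>\tilde y_i(k+1)\}.$$

For $(i,k)\in A$ we have $\tilde y_i(k)>\ell_i$ and $\tilde y_i(k+1)<u_i$. Hence $1\le k<K$, and (10) gives

$$\bar z_i(k)\ge e(k)>e(k+1)\ge\bar z_i(k+1).$$

On the other hand, (3) applied to the sessions $(t,\xi)$ and $(t+1,\xi)$ gives

$$\sum_{i:\,(i,\,t+\xi_i)\in A}\bigl(z_i^{t,\xi}-z_i^{t+1,\xi}\bigr)\le0.$$

Summing over all sessions and dividing by $n$, we get $\sum_{(i,k)\in A}(\bar z_i(k)-\bar z_i(k+1))\le0$. So $A$ is empty, and $\tilde y$ is a profile.

It remains to verify that $F(\tilde y)=\tilde y$. Fix $i$ and $1\le k\le K$. Put $\theta=\tilde y_i(k)$ and $\kappa=(k-\frac12)/h$. Then $e(k)=1-\kappa/n$ and $\kappa<\lceil\kappa\rceil=\lceil k/h\rceil$. Among the $2n$ quotes for $i$ in copy $k$, let $M^{\le}$ be the number that are at most $\theta$, and let $M^{<}$ be the number that are less than $\theta$. Averaging Lemma 6(b) gives

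$$1-M^{\le}/n\le\bar z_i(k)\le1-M^{<}/n.$$

If $\theta<u_i$, then (10) yields $M^{\le}\ge\kappa$, so $F(\tilde y)_i(k)\le\theta$. This inequality is trivial if $\theta=u_i$. If $\theta>\ell_i$, then (10) yields $M^{<}\le\kappa$, so $F(\tilde y)_i(k)\ge\theta$. This inequality is trivial if $\theta=\ell_i$. ∎

**LEMMA 10.** *The profile of Lemma 9 satisfies $\tilde y(k)=p^*$ for $N-3B\le k\le N-2B$.*

*Proof.* We count excess demand over a block of copies in two ways. Consider the intervals of integers

$$I=(k_0,\,k_0+B]\subseteq[1,K],\qquad J=(k_0+W,\,k_0+B-W].$$

A session $(t,\xi)$ with $t\in J$ uses only copies in $I$. For fixed $i$ and $\xi$, exactly $2W$ members of $I$ are not of the form $t+\xi_i$ with $t\in J$.

For $A\subseteq\Omega\times I$, put $S^{t,\xi}=\{i:(i,t+\xi_i)\in A\}$. All excess demands lie in $[-1,1]$, so (9) implies

$$\left|\ \sum_{(i,k)\in A}\bar z_i(k)-\frac1n\sum_{\xi\in\Xi}\sum_{t\in J}z^{t,\xi}\bigl(S^{t,\xi}\bigr)\right|\le2dW. \tag{11}$$

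Suppose first that $\tilde y_j(N-3B)<p_j^*$ for some $j$. Take

$$I=(N-4B,\,N-3B],\qquad A=\{(i,k)\in\Omega\times I:\tilde y_i(k)<p^*_i\}.$$

On $I$ we have $e(k)<4B/N=1/(2d)$. By (10), the first sum in (11) is at most $dB/(2d)=B/2$.

For $t\in J$, the set $S^{t,\xi}$ equals $\{i:p_i^{t,\xi}<p_i^*\}$, and it contains $j$ because $\tilde y$ is nondecreasing. By Lemma 3(a), the second term in (11) is at least $|J|=B-2W$. Therefore $B/2-2W\le2dW$, that is, $B\le4(d+1)W$. This contradicts (5).

Suppose next that $\tilde y_j(N-2B)>p_j^*$ for some $j$. Take

$$I=(N-2B,\,N-B],\qquad A=\{(i,k)\in\Omega\times I:\tilde y_i(k)>p^*_i\}.$$

On $I$ we have $e(k)>B/N=1/(8d)$, and $A$ contains $\{j\}\times I$. By (10) and (5), the first sum in (11) exceeds $B/(8d)=2dW$. By Lemma 3(b), the second term is at most zero. This contradicts (11).

Thus $p^*\le\tilde y(N-3B)\le\tilde y(N-2B)\le p^*$. ∎

**THEOREM 11.** *Consider a market as in Section 2, with $d$ trades, whose agents satisfy* (C1)–(C3). *Algorithm LC outputs exactly its lowest equilibrium price vector. It uses $O(d^5\log d)$ rounds and $O(d^{15}\log d)$ quotes and comparisons, and it performs no arithmetic on prices. Equilibrium bundles can then be found with a number of demand queries and operations polynomial in $d$.*

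*Proof.* By Theorem 8 and Lemma 10,

$$p^*=\tilde y(N-3B)\le y^T(N-2B)\le\tilde y(N-2B)=p^*.$$

Theorem 5 identifies $p^*$ as the lowest equilibrium price vector and supplies the bundles.

We have $n=O(d^3)$, $K=O(d^6)$ and $T=O(d^5\log d)$. Each round collects $2ndK=O(d^{10})$ quotes. Each of its $dK$ order statistics can be selected with $O(n)$ comparisons. ∎

The principal examples have utilities of the form

$$U_a(x,p)=v_a(x)-\sum_ix_i\,\varphi_{a,i}(p_i). \tag{12}$$

Here $v_a$ is an $M^\natural$-concave valuation, which is the discrete convex form of the gross substitutes condition [13, 18]. Each *friction* $\varphi_{a,i}$ is an arbitrary continuous increasing bijection of $\mathbb R$.

For such utilities, (C1) and (C2) are standard properties of $M^\natural$-concave functions, applied at the prices $\varphi_{a,i}(p_i)$. To verify (C3), take a demanded bundle $x$, slightly lower each price at which $x_i$ has its largest permitted value, and slightly raise the others. This makes $x$ the unique demand.

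The form (12) covers the one-to-one markets of [9]. It covers the labor markets of [16], with arbitrary continuous strictly increasing utilities of salary. It also covers the networks of [15] with nonlinear taxes on individual trades, provided that net payments remain continuous and strictly increasing in the price. In a two-sided market, every buyer weakly prefers $p^*$ to any other equilibrium price vector.

**COROLLARY 12.** *For utilities of the form* (12), *the lowest equilibrium can be computed exactly with a number of arithmetic operations, comparisons, and evaluations of $v_a$, $\varphi_{a,i}$ and $\varphi_{a,i}^{-1}$ that is polynomial in $d$. If all data are rational, the valuations are given by oracles, and the frictions are explicit piecewise linear functions, then the algorithm is strongly polynomial.*

*Proof.* An $M^\natural$-concave function on bundles can be maximized, starting from the feasible bundle $0$, with polynomially many evaluations [18]. This answers demand queries.

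To obtain a quote for $i$, compute a demanded bundle at $p_i=\ell_i$ and one at $p_i=u_i$. If they agree in coordinate $i$, the quote is the appropriate endpoint. Otherwise they are the best bundles with and without $i$, whatever the value of $p_i$. Equating their utilities gives the quote with one evaluation of $\varphi_{a,i}^{-1}$.

In the piecewise linear case, the number of operations is therefore polynomial in $d$ and the number of pieces. To bound the size of the numbers, let $\Delta$ be the product of the absolute values of all nonzero numerators and denominators among the price bounds, slopes, intercepts and oracle values used. Its length is polynomial. Each quote is an affine function of prices from the preceding round, with coefficients whose denominators divide a fixed power of $\Delta$. So the prices in round $\tau$ have a common denominator dividing $\Delta^{O(\tau+1)}$. As they lie in $P$, their lengths are polynomial. ∎

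Our last result shows that substitutability alone does not suffice.

**PROPOSITION 13.** *Under* (C1) *and* (C3) *alone, no deterministic algorithm finds the lowest equilibrium with a bounded number of quotes and demand queries. This holds even if $d=2$ and a lowest equilibrium is known to exist.*

*Proof.* Let $P=[0,1]^2$. There is one seller, and each trade has its own buyer, who values it at $2$. Let $g:\mathbb R\to\mathbb R$ have all its difference quotients in $(0,1)$ and have its zero at $\theta\in(0,1)$. Put $s=(p_1+p_2)/2$. The seller's utility is $0$ for no sale, $1+p_i$ for trade $i$ alone, and $1+s+g(s)$ for both trades.

Selling both is at least as good as each single sale exactly when $|p_1-p_2|/2\le g(s)$. This implies $\min(p_1,p_2)\ge s-g(s)\ge\theta$.

Suppose that the seller sells trade 2 at regular prices. Then trade 2 alone is better than no sale. Lowering $p_1$ makes trade 1 alone worse relative to both bundles that contain trade 2. So the seller continues to sell trade 2, and (C1) follows by symmetry. For (C3), raise the prices of the trades sold by a small common amount, or lower both prices if nothing is sold.

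An equilibrium either has both trades sold or has $p=(1,1)$. Hence the lowest equilibrium price vector is $(\theta,\theta)$.

The seller's quote for trade 1 is $p_2-2\max\{g(t),0\}$, where $t$ solves $t+g(t)=p_2$, and the quote for trade 2 is symmetric. So every quote, like every demand query, is determined by one point of the graph of $g$. An adversary can always answer using a point at which $g\ne0$, because the zero of $g$ can be moved slightly while finitely many other points of the graph stay fixed. After any finite number of queries, two functions with different zeros therefore remain consistent with all the answers. ∎

We have made no attempt to reduce the exponent in Theorem 11, and the algorithm is not practical as stated. A more substantial limitation concerns quantities. Several units of a good must be listed as separate trades, because Lemma 3 relies on the integrality of excess demand and (11) relies on its being bounded. We have not determined whether a bound independent of prices persists when quantities are arbitrary real numbers or are encoded in binary.
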